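# In-Order Broadcast Achieves the Shannon Capacity of Gaussian Directed Acyclic Networks to Within log log n Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When wireless links are modelled as bit pipes, broadcast on a directed acyclic graph (DAG) is limited only by the cuts around single nodes, and in-order delivery costs nothing. We determine how far these two facts survive at the physical layer, where signals are overheard and superposed and relays may use any code. We consider real Gaussian DAGs with $n$ single-antenna nodes, known gains, and link activations scheduled in advance from an arbitrary activation set. Every node must decode the message. We give an in-order policy, meaning decode-and-forward along a fixed ordering of the nodes, whose rate is within $\log_2(1.07+\pi^{-1}\ln n)$ bits of the single-node cut bound, and hence of the Shannon broadcast capacity. The guarantee is sharp: the worst-case loss of the best in-order policy is $\log_2(\pi^{-1}\ln n)+o(1)$ bits. Moreover, no policy of any kind attains a constant gap to the cut-set bound. For Gaussian DAGs with all links active, the worst-case gap between that bound and the broadcast capacity is $\Theta(\log\log n)$.

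## I. Introduction and Related Work

A broadcast policy has to bring each packet of a source to every other node of a network. Sinha, Paschos, Li and Modiano [1] found that on a wireless DAG this task obeys two simple principles. The capacity is determined by the $n-1$ cuts that isolate one node, and it is attained by delivering packets in order.

Their model treats each activated link as a bit pipe. A radio network can do more. A transmission is overheard by many nodes, several transmitters can add their signals coherently, and a relay can forward information that it has not decoded. Once these operations are allowed, capacity is in general very hard even to approximate, and decoding at the relays can be arbitrarily inefficient. It is therefore not clear whether the two principles belong to wireless broadcast itself or only to the link model.

We show that both hold for Gaussian DAGs, against all codes, up to a doubly logarithmic correction, and that this correction is unavoidable. The difficulty is coherent transmission. A packet can be beamformed only by nodes that hold it, and it helps only nodes that do not. A node with listeners at $D$ different depths must therefore divide its power among $D$ packets. An even division guarantees a fraction $1/D$ of the ideal signal-to-noise ratio (SNR). We give a division that guarantees a fraction of about $(\pi/\ln D)^2$ to every listener at once, whatever the gains.

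For the model of Section II, our results are the following. All logarithms written $\log$ are to base 2.

- **Approximate capacity.** On any Gaussian DAG whose links skip at most $D$ levels, an explicit in-order policy comes within $\log(1.07+\pi^{-1}\ln D)$ bits of the single-node cut bound (Theorem 2). One can always take $D<n$. The gap is below two bits for $D\le 10^4$, regardless of the number of nodes, the degrees, the gains and the activation set.
- **The price of in-order delivery.** Over $n$-node Gaussian DAGs, the largest difference between the capacity and the best decode-and-forward rate along a fixed ordering is $\log(\pi^{-1}\ln n)+o(1)$ (Theorem 3).
- **The gap to the cut-set bound.** Some Gaussian DAGs with all links active have capacity below two bits and cut-set bound at least $(\frac12-o(1))\log\log n$ (Theorem 4). The order of our gap therefore cannot be improved by any policy.
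- **Computation.** When all links are active, one semidefinite program gives the capacity of a DAG to within the gap of Theorem 2. If the gains are also nonnegative, a greedy ordering gives the best in-order rate of any network, cyclic or not, to within $\log(1.07+\pi^{-1}\ln n)$ (Corollary 1 and Theorem 5).

Work following [1] has treated arbitrary topologies [2], [3] and point-to-multipoint transmissions [4], all at the packet level. For general Gaussian networks, the known capacity approximations have gaps linear in $n$ [5]–[7]. When relays need not decode, a linear gap to the cut-set bound is necessary [8], [9]. Wydaeghe [10] has recently shown that acyclic relay networks can have noncomputable capacity, and that no algorithm estimates the capacity of all $n$-node relay networks with error $o(n)$. Smaller gaps are known for special topologies. They are constant for symmetric diamonds [11], logarithmic for general diamonds [12], and logarithmic in the depth for certain layered networks of fixed width [13].

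Multihop decode-and-forward is due to Xie and Kumar [14] and to Kramer, Gastpar and Gupta [15], and it was applied to cooperative broadcast in [16], [17]. On a DAG in which every node decodes, independent codebooks and the Cauchy–Schwarz inequality give a gap of $\frac12\log(n-1)$. This is the best general guarantee that we can extract from earlier work. We use the coding method of [14], and our contribution to it is the input distribution. The coefficients of that distribution come from the square-root factorization of the triangular all-ones matrix, which appears in [18] and is used for private counting in [19]. The role of the Hilbert matrix in Theorem 3 is suggested by its classical role in triangular truncation [20].

Section II sets up the model, and Section III gives the upper bound and defines in-order policies. Section IV presents the algorithm, and Section V contains the two impossibility results. Sections VI and VII treat computation and networks with cycles. Section VIII concludes, and the longer proofs are in the Appendix.

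## II. The Gaussian Network Model

A network is a tuple $(\mathcal G(V,E),h,\mathcal S)$ with $|V|=n\ge2$ and a source $r\in V$. Each link $(u,v)$ has a real gain $h_{uv}$, known to all nodes, and $h_{uv}=0$ if $(u,v)\notin E$. The nonempty set $\mathcal S\subseteq\{0,1\}^E$ lists the feasible activation vectors. Let $h_v(s)\in\mathbb R^V$ have entries $h_{uv}s_{uv}$. If $s(t)$ is the activation in slot $t$ and $X(t)\in\mathbb R^V$ is the vector of transmitted symbols, then node $v$ receives

$$Y_v(t)=h_v(s(t))^{\mathsf T}X(t)+Z_v(t).$$

The noises $Z_v(t)$ are independent $N(0,1)$ variables.

Half-duplex operation and primary interference are particular choices of $\mathcal S$. We call a network *always-on* if $\mathcal S$ contains only the all-ones vector, and we then write $h_v$ for $h_v(s)$. Each node has unit average power under each activation:

$$\sum_{t:\,s(t)=s}\mathbb E X_u(t)^2\le |\{t:s(t)=s\}|,\qquad u\in V,\ s\in\mathcal S.$$

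This is the counterpart of the fixed link capacities in [1]. Unequal powers can be absorbed into the gains.

A *Gaussian DAG* is a network whose graph is acyclic and has no link into $r$. A *levelling of span $D$* is a map $\ell:V\to\{0,1,2,\dots\}$ that vanishes exactly at $r$ and satisfies

$$1\le \ell(v)-\ell(u)\le D\qquad\text{for every }(u,v)\in E.$$

A topological ordering gives a levelling of span $n-1$. We write $C(x)=\frac12\log(1+x)$.

## III. Shannon Broadcast Capacity

A code of length $T$ and rate $\lambda$ has a schedule $s(1),\dots,s(T)\in\mathcal S$ that is fixed in advance. The source holds a message $W$, uniform on $\lceil2^{T\lambda}\rceil$ values. The symbol $X_u(t)$ is an arbitrary function of $Y_u(1),\dots,Y_u(t-1)$, and also of $W$ if $u=r$. At the end, each node $v\ne r$ estimates $W$ from its own received sequence.

**Definition 1.** The *broadcast capacity* $\lambda^*$ is the supremum of the rates at which all these estimates can be made correct with probability tending to one as $T\to\infty$.

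### A. An upper bound from single-node cuts

Let $\mathcal K$ be the set of positive semidefinite $V\times V$ matrices with diagonal entries at most one. Define

$$\lambda_{\rm loc}=\max_{p,\,(K_s)}\ \min_{v\ne r}\ \sum_{s\in\mathcal S}p_s\,C\big(h_v(s)^{\mathsf T}K_s\,h_v(s)\big),\tag{1}$$

where $p$ is a probability vector on $\mathcal S$ and each $K_s\in\mathcal K$. The following bound is standard.

**Theorem 1.** *Every network satisfies $\lambda^*\le\lambda_{\rm loc}$.*

*Proof:* See Appendix A.

If $\mathcal S$ is the set of matchings, then (1) is the DAG capacity formula of [1] with link capacities $c_e=C(h_e^2)$.

For always-on networks we also use the full cut-set bound [21, Ch. 18],

$$\lambda_{\rm cut}=\sup_{X}\ \min_{\emptyset\ne\Omega\subseteq V\setminus\{r\}} I(X_{V\setminus\Omega};Y_\Omega\mid X_\Omega).$$

The supremum is over all joint laws with $\mathbb EX_u^2\le1$ for every $u$. We have $\lambda^*\le\lambda_{\rm cut}\le\lambda_{\rm loc}$, where the second inequality follows by taking $\Omega=\{v\}$.

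### B. In-order policies

Fix an ordering $\prec$ of $V$ that begins with $r$. The physical-layer version of a single in-order class of [1] is described by the next constraint.

**Constraint 1.** *Each node decodes the packets in sequence, and decodes a packet only when all its predecessors under $\prec$ hold it. Each node transmits a function of the packets that it has decoded.*

This is multihop decode-and-forward. We measure it by its classical rate, with the inputs fully optimized.

**Definition 2.** The *in-order rate* is $\lambda_{\rm in}=\max_\prec\lambda_\prec$, where

$$\lambda_\prec=\sup_{p,\,(P_s)}\ \min_{v\ne r}\ \sum_s p_s\, I_{P_s}\big(X_{\prec v};\,h_v(s)^{\mathsf T}X+Z_v\ \big|\ X_{\succeq v}\big).\tag{2}$$

Each $P_s$ is an arbitrary joint law of $X$ with $\mathbb EX_u^2\le1$ for all $u$.

All rates below $\lambda_{\rm in}$ are achievable; see [14], [15] and [21, Ch. 18]. The ordering in (2) need not be topological, but it does not change over time.

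Gaussian laws maximize entropy for a given second moment. Hence, for every function $\psi$,

$$I\big(X_{\prec v};\,h_v(s)^{\mathsf T}X+Z_v\mid X_{\succeq v}\big)\le C\Big(\mathbb E\big(h_v(s)^{\mathsf T}X-\psi(X_{\succeq v})\big)^2\Big).\tag{3}$$

Taking $\psi=0$ shows that $\lambda_{\rm in}\le\lambda_{\rm loc}$.

## IV. Gaussian DAG Broadcast Algorithm

### A. Dividing power among packets

Define

$$\alpha_k=4^{-k}\binom{2k}{k}\quad(k\ge0),\qquad \alpha_k=0\quad(k<0),\qquad \Gamma_D=\sum_{k=0}^{D-1}\alpha_k^2 .$$

The $\alpha_k$ are the Taylor coefficients of $(1-x)^{-1/2}$. Squaring this series gives

$$\sum_{k=0}^{i}\alpha_k\alpha_{i-k}=1\qquad\text{for all } i\ge0.\tag{4}$$

The numbers $\Gamma_D$ are the Landau constants. Brutman [22] proved that

$$1+\pi^{-1}\ln D\le\Gamma_D<1.0663+\pi^{-1}\ln D.\tag{5}$$

Each node will transmit each packet during $D$ consecutive frames, with amplitudes $\alpha_0/\sqrt{\Gamma_D},\dots,\alpha_{D-1}/\sqrt{\Gamma_D}$. A node of level $\ell(u)$ starts when the packet is $\ell(u)$ frames old. The next lemma bounds the power that a receiver collects before it has to decode.

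**Lemma 1.** *Let $\ell$ be a levelling of span $D$, and fix $v\neq r$, $s\in\mathcal S$ and $K\in\mathcal K$. For $j<\ell(v)$, define $f_j\in\mathbb R^V$ and $\sigma_j\ge0$ by*

$$f_j(u)=\Gamma_D^{-1/2}\,\alpha_{j-\ell(u)}\,h_{uv}s_{uv},\qquad \sigma_j=f_j^{\mathsf T}Kf_j .$$

*Then*

$$\sum_{j<\ell(v)}\sigma_j\ \ge\ \Gamma_D^{-2}\;h_v(s)^{\mathsf T}K\,h_v(s).$$

*Proof:* Every in-neighbor $u$ of $v$ satisfies $0\le\ell(v)-1-\ell(u)\le D-1$. Applying (4) in coordinate $u$ with $i=\ell(v)-1-\ell(u)$ gives

$$\sum_{k=0}^{D-1}\alpha_k\,f_{\ell(v)-1-k}=\Gamma_D^{-1/2}\,h_v(s).$$

Multiply by $K^{1/2}$ and take Euclidean norms. The triangle and Cauchy–Schwarz inequalities yield $\Gamma_D^{-1}h_v(s)^{\mathsf T}Kh_v(s)\le\Gamma_D\sum_{j<\ell(v)}\sigma_j$. ∎

### B. The broadcast policy

Let $p$ and $(K_s)$ attain the maximum in (1). Time is divided into frames of $N$ slots, and activation $s$ occupies a segment of $\lfloor p_sN\rfloor$ slots in each frame. The message is divided into packets $W_1,W_2,\dots$.

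For every frame $\tau$, packet index $q$ and packet value $b$, draw an independent codeword $U^{\tau,q}(b)$. It consists of one vector in $\mathbb R^V$ per slot. These vectors are independent, with law $N(0,K_s)$ in segment $s$.

> **Algorithm 1: In-order broadcast on a Gaussian DAG**
>
> At the start of frame $\tau$, node $u$ holds all packets with index at most $R_u=\tau-\ell(u)$.
>
> 1. Each node $u$ uses coordinate $u$ of the codewords and transmits
> $$\Gamma_D^{-1/2}\sum_{k=0}^{D-1}\alpha_k\,U_u^{\tau,\,R_u-k}(W_{R_u-k}).$$
> 2. Each node $v\ne r$ takes its last $D$ received frames and subtracts the signals of all packets that it holds.
> 3. It decodes packet $R_v+1$ from the remainder, treating later packets as noise.

**Theorem 2.** *Consider a Gaussian DAG with any activation set and a levelling of span $D$, and put*

$$\underline\lambda=\max\{\lambda_{\rm loc}-\log\Gamma_D,\ \lambda_{\rm loc}/\Gamma_D^2\}.$$

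*Algorithm 1 achieves every rate below $\underline\lambda$. Also, $\lambda_\prec\ge\underline\lambda$ for every ordering that sorts the nodes by level. In particular, both $\lambda^*$ and $\lambda_{\rm in}$ lie in the interval $[\lambda_{\rm loc}-\log\Gamma_D,\ \lambda_{\rm loc}]$.*

*Proof:* See Appendix B.

The second term in $\underline\lambda$ keeps the guarantee meaningful at low SNR. In the easy case of a layered network, $D=1$ and $\Gamma_1=1$, so the theorem gives the capacity exactly. Table I compares the worst-case guarantees.

| Guaranteed gap in bits | $n=10$ | $n=10^2$ | $n=10^4$ | $n=10^6$ |
|---|---|---|---|---|
| Noisy network coding [6], $0.63n$ | 6.3 | 63 | 6300 | 630000 |
| Independent codebooks, $\frac12\log(n-1)$ | 1.59 | 3.32 | 6.65 | 9.97 |
| Theorem 2 with (5) | 0.85 | 1.35 | 2.00 | 2.45 |

*Table I. Bounds on the gap to the broadcast capacity of an $n$-node Gaussian DAG.*

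## V. Limits of the Approximation

### A. The price of in-order delivery

In the link model, in-order delivery is exactly optimal on a DAG. At the physical layer it is not, and Theorem 2 gives its worst-case loss up to a vanishing additive term.

**Theorem 3.** *As $n\to\infty$,*

$$\sup\,(\lambda^*-\lambda_{\rm in})=\log\frac{\ln n}{\pi}+o(1),$$

*where the supremum is over Gaussian DAGs with $n$ nodes. The lower bound is attained on always-on networks, by a policy with two in-order classes of packets.*

*Proof:* See Appendix C.

The example is a line on which amplitudes decay inversely with distance. Hilbert's inequality limits the beamforming gain of any single ordering to about $\pi^2$. With two classes, a gain of about $\ln^2 n$ is available.

### B. The gap to the cut-set bound

Theorem 3 leaves open whether a more elaborate policy could stay within a constant of the cut-set bound. The next result rules this out.

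**Theorem 4.** *For all large $n$, there is an always-on Gaussian DAG with $n$ nodes such that*

$$\lambda^*<2\qquad\text{and}\qquad\lambda_{\rm cut}\ge\tfrac12\log\log n-\tfrac12\log\log\log n-O(1).$$

*Consequently, the supremum of $\lambda_{\rm cut}-\lambda^*$ over always-on Gaussian DAGs with $n$ nodes is $\Theta(\log\log n)$.*

*Proof:* See Appendix D.

In the example, the second half of each dyadic block of transmitters learns only through a gate that listens to the first half. The gate can predict what the second half sends. New information therefore passes only to the extent that the two halves send different signals. The power constraint makes this difference small at one of the $\Theta(\log n)$ scales. The gates are built so that the cut-set bound does not detect the obstruction.

## VI. Computing the Broadcast Capacity

**Corollary 1.** *For an always-on Gaussian DAG with a levelling of span $D$, let $\gamma^*$ be the value of the semidefinite program*

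$$\max\ \gamma\qquad\text{subject to}\qquad h_v^{\mathsf T}Kh_v\ge\gamma\quad(v\ne r),\qquad K\in\mathcal K.$$

*Then $C(\gamma^*)-\log\Gamma_D\le\lambda^*\le C(\gamma^*)$. If all gains are nonnegative, then*

$$\gamma^*=\Big(\min_{v\ne r}\sum_u h_{uv}\Big)^2.\tag{6}$$

*Proof:* Here $\lambda_{\rm loc}=C(\gamma^*)$, so Theorem 2 gives the first claim. The entries of any $K\in\mathcal K$ have modulus at most one. For nonnegative gains the all-ones matrix is therefore optimal. ∎

For rational gains, the program can be solved to any prescribed accuracy in polynomial time. Formula (6) is the Gaussian analogue of the minimum in-degree formula of [1]. In that case Algorithm 1 needs no optimization, since all nodes share one scalar codebook.

## VII. Networks with Arbitrary Topology

Acyclicity cannot be dropped from Theorem 2.

**Lemma 2.** *For every $k\ge2$, there is an always-on network with $2k+1$ nodes for which $\lambda_{\rm in}\le\frac12$ and $\lambda^*\ge k/2$.*

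*Proof:* See Appendix E.

Nevertheless, our algorithm nearly attains the in-order rate of every network. For an ordering $\prec$, let $\mathcal G_\prec$ be the embedded DAG that keeps the links $(u,v)$ with $u\prec v$, together with their gains and activations.

**Theorem 5.** *Every network satisfies*

$$\max_\prec\lambda_{\rm loc}(\mathcal G_\prec)-\log\Gamma_{n-1}\ \le\ \lambda_{\rm in}\ \le\ \max_\prec\lambda_{\rm loc}(\mathcal G_\prec).$$

*If the network is always-on and has nonnegative gains, then the maximum equals $C(\mu^2)$, where*

$$\mu=\min_{F:\ r\in F\subsetneq V}\ \max_{v\notin F}\ \sum_{u\in F}h_{uv}.$$

*In that case it is attained by repeatedly appending the node with the largest total gain from the nodes already listed.*

*Proof:* The mutual informations in (2) are conditioned on $X_{\succeq v}$. Deleting the backward links therefore leaves $\lambda_\prec$ unchanged. Now apply (3) and Theorem 2 to $\mathcal G_\prec$, with positions as levels.

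For the second part, use (6). In any ordering, the first node outside $F$ has all its predecessors in $F$. Hence $\min_{v\ne r}\sum_{u\prec v}h_{uv}\le\mu$. Each step of the greedy rule appends a node with total gain at least $\mu$, so that rule attains equality. ∎

## VIII. Conclusion

On Gaussian DAGs, single-node cuts and in-order delivery determine the Shannon broadcast capacity to within $\log\log n$ bits. We found the worst-case price of in-order delivery up to $o(1)$, and the worst-case gap to the cut-set bound up to a constant factor. The leading constant of the latter gap lies between $\frac12$ and $1$, and we have not determined it. Our policy also assumes known gains and a schedule fixed in advance. A deficit-driven online version, in the manner of [1], remains to be found.

## References

[1] A. Sinha, G. Paschos, C.-P. Li and E. Modiano, "Throughput-optimal multihop broadcast on directed acyclic wireless networks," *IEEE/ACM Trans. Netw.*, vol. 25, 2017; arXiv:1507.05240.

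[2] A. Sinha, G. Paschos and E. Modiano, "Throughput-optimal multi-hop broadcast algorithms," arXiv:1604.00446.

[3] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641.

[4] A. Sinha and E. Modiano, "Throughput-optimal broadcast in wireless networks with point-to-multipoint transmissions," arXiv:1702.05197.

[5] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode-forward for relay networks," arXiv:1510.00832.

[8] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" *Proc. IEEE ISIT*, 2015.

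[9] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813.

[12] B. Chern and A. Özgür, "Achieving the capacity of the N-relay Gaussian diamond network within log N bits," arXiv:1207.5660.

[13] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," arXiv:1407.3841.

[14] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] I. Marić and R. D. Yates, "Cooperative multihop broadcast for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

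[17] B. Sirkeci-Mergen and M. Gastpar, "On the broadcast capacity of wireless networks with cooperative relays," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] G. Bennett, "Schur multipliers," *Duke Math. J.*, vol. 44, 1977.

[19] H. Fichtenberger, M. Henzinger and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms," arXiv:2202.11205.

[20] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[22] L. Brutman, "A sharp estimate of the Landau constants," *J. Approx. Theory*, vol. 34, 1982.

[23] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952, Ch. IX.

[24] A. Dembo, A. Kagan and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

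## Appendix

### A. Proof of Theorem 1

Take a code of length $T$ from a sequence of rate-$\lambda$ codes with vanishing error probability. Let $p_s$ be the fraction of slots with activation $s$. Let $K_s\in\mathcal K$ be the average of $\mathbb E X(t)X(t)^{\mathsf T}$ over those slots, with $K_s=0$ if there are none.

The noise $Z_v(t)$ is independent of $(W,X(t),Y_v^{t-1})$. By Fano's inequality, the Gaussian entropy bound and the concavity of $C$, every $v\ne r$ satisfies

$$\lambda-o(1)\le\frac1T\sum_t I(W;Y_v(t)\mid Y_v^{t-1})\le\frac1T\sum_tC\Big(\mathbb E\big(h_v(s(t))^{\mathsf T}X(t)\big)^2\Big)\le\sum_sp_s\,C\big(h_v(s)^{\mathsf T}K_sh_v(s)\big).$$

Minimizing over $v$ gives $\lambda-o(1)\le\lambda_{\rm loc}$. ∎

### B. Proof of Theorem 2

We first record the coding facts used in all our achievability proofs. We then analyze Algorithm 1, and finally evaluate (2).

*Step 1: random coding.* We use the random coding theorem for parallel Gaussian channels [21, Ch. 3] in the following form. A packet of $N\rho$ bits is observed over finitely many segments, and segment $i$ has $\lfloor p_iN\rfloor$ samples. The codewords are independent, with independent $N(0,P_i)$ entries in segment $i$. The additive disturbance has independent $N(0,Q_i)$ entries there, and is independent of the packet and its codebook. Then the average error probability tends to zero as $N\to\infty$, provided that

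$$\rho<\sum_ip_i\,C(P_i/Q_i).\tag{7}$$

Each of our schemes sends $B$ packets per class in $B+O(1)$ frames. Packet indices outside $1,\dots,B$ carry a fixed dummy value. We let $N\to\infty$ first and then $B\to\infty$.

The number of decoding decisions does not depend on $N$. It thus suffices to verify (7) in the ideal system in which earlier decisions are replaced by the true packets, since the real and ideal systems agree until the first error.

To enforce the power constraint, scale all signals by $\sqrt{1-\varepsilon}$, and silence a node in any segment where it would exceed unit power. In the ideal system this has vanishing probability, by the law of large numbers. All our rates are continuous as $\varepsilon\to0$. Finally, some fixed choice of codebooks does at least as well as the average.

*Step 2: decoding.* Node $v$ decodes packet $q$ at the end of frame $q+\ell(v)-1$. Let $\sigma_{j,s}$ be the quantity $\sigma_j$ of Lemma 1 for $(v,s,K_s)$. It vanishes for $j<\max\{0,\ell(v)-D\}$.

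Consider segment $s$ of frame $q+j$, where $0\le j<\ell(v)$. Packet $q$ arrives at $v$ as a Gaussian codeword of power $\sigma_{j,s}$. Earlier packets are known to $v$ and are subtracted. For $i<j$, the later packet $q+j-i$ arrives with power $\sigma_{i,s}$. Codebooks of different frames and packets are independent, so the disturbance has the form required in Step 1.

The right side of (7) is therefore

$$\sum_sp_s\sum_{j<\ell(v)}C\Big(\frac{\sigma_{j,s}}{1+\sum_{i<j}\sigma_{i,s}}\Big)=\sum_sp_s\,C\Big(\sum_{j<\ell(v)}\sigma_{j,s}\Big)\ge\sum_sp_s\,C\Big(\frac{h_v(s)^{\mathsf T}K_sh_v(s)}{\Gamma_D^2}\Big).\tag{8}$$

The equality is a telescoping sum, and the inequality is Lemma 1. For $\Gamma\ge1$, we have both $C(x/\Gamma^2)\ge C(x)-\log\Gamma$ and $C(x/\Gamma^2)\ge C(x)/\Gamma^2$. Hence (8) is at least $\underline\lambda$ for every $v\ne r$.

*Step 3: the in-order rate.* Under activation $s$, take independent vectors $U^{(j)}\sim N(0,K_s)$ for $j\ge0$, and put

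$$X_u=\Gamma_D^{-1/2}\sum_{k=0}^{D-1}\alpha_kU_u^{(\ell(u)+k)}.$$

Then $\mathbb EX_u^2\le1$. If $\prec$ sorts the nodes by level, then $X_{\succeq v}$ depends only on the $U^{(j)}$ with $j\ge\ell(v)$. So the conditional variance of $h_v(s)^{\mathsf T}X$ given $X_{\succeq v}$ is at least $\sum_{j<\ell(v)}\sigma_{j,s}$.

For Gaussian inputs, the mutual information in (2) equals $C$ of this variance. Thus (8) gives $\lambda_\prec\ge\underline\lambda$. The upper bounds on $\lambda^*$ and $\lambda_{\rm in}$ are Theorem 1 and (3). ∎

### C. Proof of Theorem 3

Theorem 2 and (5) give $\lambda^*-\lambda_{\rm in}\le\log\Gamma_{n-1}=\log(\pi^{-1}\ln n)+o(1)$. We construct a network that matches this.

*Step 1: the network.* For large $n$, put

$$m=\lfloor n/2\rfloor,\qquad m_0=\lceil m/\ln m\rceil,\qquad\Lambda=\ln m_0,\qquad g=\Lambda^2.$$

Then $m_0/m\to0$ and $\Lambda/\ln n\to1$. The nodes are $r$, transmitters $w_1,\dots,w_m$ and listeners $z_{m_0+1},\dots,z_m$. The links are always on and have the following gains.

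| Link | Range | Gain |
|---|---|---|
| $r\to w_i$ | $i\le m_0$ | $g^2$ |
| $r\to w_j$ | $j>m_0$ | $g$ |
| $z_j\to w_j$ | $j>m_0$ | $g^2$ |
| $w_i\to z_j$ | $i<j$ and $j>m_0$ | $g/(j-i)$ |

To reach exactly $n$ nodes, add leaves that hear $r$ with gain $g^2$. The graph is acyclic, as the order $r,w_1,\dots,w_{m_0},z_{m_0+1},w_{m_0+1},\dots,z_m,w_m$ shows.

*Step 2: every ordering is slow.* We claim that

$$\lambda_{\rm in}\le C\Big(\pi^2g^2\frac{m}{m-m_0}\Big)=\log(\pi\Lambda^2)+o(1).\tag{9}$$

Fix an ordering and an input law. If $w_j\prec z_j$ for some $j>m_0$, apply (3) at $w_j$ with $\psi=g^2X_{z_j}$. This bounds the rate by $C(g^2)$. So assume that $z_j\prec w_j$ for all $j>m_0$.

Let $\operatorname{pos}(u)$ be the position of $u$ in the ordering. Apply the Gram–Schmidt process in $L^2$ to the inputs, starting from the last node. This gives orthogonal variables $e_a$, each of norm one or zero, such that

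$$X_u=\sum_{a\ge\operatorname{pos}(u)}\kappa_a(u)\,e_a,\qquad\kappa_a(u)=\mathbb E[X_ue_a],\qquad\sum_a\kappa_a(u)^2\le1 .$$

Here $\kappa_a(u)=0$ for $a<\operatorname{pos}(u)$. In (3), take $\psi$ to be the projection of $h_v^{\mathsf T}X$ onto the span of $X_{\succeq v}$. The rate at $v$ is then at most $C(\gamma_v)$, where

$$\gamma_v=\sum_{a<\operatorname{pos}(v)}(h_v^{\mathsf T}\kappa_a)^2 .$$

Let $t_a$ be the largest $i$ with $\operatorname{pos}(w_i)\le a$, and let $t_a=0$ if there is none. Thus $\kappa_a(w_i)=0$ for $i>t_a$.

For $m_0<j\le m$, let $v(j)=z_{j'}$ be the earliest of $z_j,\dots,z_m$ in the ordering. Every $w_i$ with $i\ge j$ comes after $z_i$, and hence after $v(j)$. So $a<\operatorname{pos}(v(j))$ implies $t_a<j$. Since $j'\ge j$, it follows that

$$\gamma_{v(j)}\le g^2\sum_{a:\,t_a<j}\Big(\sum_{i\le t_a}\frac{|\kappa_a(w_i)|}{j-i}\Big)^2 .$$

Hilbert's inequality [23] states that the matrix $\big(1/(x+y+1)\big)_{x,y\ge0}$ has operator norm $\pi$ on $\ell^2$. Sum the last display over $j$. For each $a$, apply the inequality with $x=j-t_a-1$ and $y=t_a-i$. This gives

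$$\sum_{j=m_0+1}^m\gamma_{v(j)}\le\pi^2g^2\sum_a\sum_{i=1}^m\kappa_a(w_i)^2\le\pi^2g^2m .$$

Some $\gamma_{v(j)}$ is therefore at most $\pi^2g^2m/(m-m_0)$, which proves (9).

*Step 3: two classes are fast.* Put $\delta=1/\Lambda$ and $\zeta=\pi^2/6$, so that $\delta g^2=\Lambda^3$. The two classes have any rates below

$$\rho_1=C\Big(\frac{(1-\delta)\Lambda^6}{1+\zeta\Lambda^3}\Big)\qquad\text{and}\qquad\rho_2=C\big((\zeta-1/m_0)\Lambda^3\big),$$

respectively. Both numbers are at most $C(2\Lambda^3)$.

The packets of index $q$ are transmitted as follows. All codebooks are Gaussian and independent, except for the sharing specified in the second item.

- In frame $q$, the source superposes the class-1 packet with power $1-g^{-2}$ and the class-2 packet with power $g^{-2}$.
- In frame $q+1$, all the $w_i$ send one common codeword for the class-1 packet, with power $1-\delta$.
- In frame $q+2i$, node $w_i$ sends its own codeword for the class-2 packet, with power $\delta$.
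- In frame $q+2j-1$, node $z_j$ sends the class-2 packet with power $1$.

We use (7) to check that every node decodes in time.

A leaf, or a node $w_i$ with $i\le m_0$, decodes the two codewords of the source successively at the end of each frame. The signal-to-disturbance ratios are $(g^4-g^2)/(1+g^2)$ and $g^2$.

A node $w_j$ with $j>m_0$ first decodes the codeword of $z_j$, with ratio $g^4/(1+g^2)$. It then decodes the class-1 codeword of the source, with ratio $(g^2-1)/2$. All four ratios are at least $(\Lambda^4-1)/2$, which exceeds $2\Lambda^3$ for large $n$.

At $z_j$, the common class-1 codeword has gain $g\sum_{k=1}^{j-1}1/k\ge g\Lambda=\Lambda^3$. The class-2 signals have total power at most $\zeta\Lambda^3$. Hence $z_j$ can decode and subtract class 1 at the end of every frame.

Node $z_j$ decodes class-2 packet $q$ at the end of frame $q+2j-2$, using the frames $q+2i$ with $1\le i<j$. In frame $q+2i$, the nodes $w_{i'}$ with $i'>i$ send earlier packets, which are subtracted. Those with $i'<i$ send later packets, which are treated as noise. As in (8), the rates telescope to

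$$C\Big(\Lambda^3\sum_{k=1}^{j-1}k^{-2}\Big)\ge\rho_2,$$

because $j-1\ge m_0$ and $\sum_{k>m_0}k^{-2}\le1/m_0$. So $z_j$ holds the packet before frame $q+2j-1$, and $w_j$ holds it before frame $q+2j$.

Every node decodes both classes. Therefore $\lambda^*\ge\rho_1+\rho_2=\log\Lambda^3-o(1)$. Together with (9), this gives

$$\lambda^*-\lambda_{\rm in}\ge\log(\Lambda/\pi)-o(1)=\log(\pi^{-1}\ln n)-o(1).\qquad∎$$

### D. Proof of Theorem 4

The upper bound on the gap follows from $\lambda_{\rm cut}\le\lambda_{\rm loc}$ and Theorem 2. For the example we need a prediction lemma. The variance estimate in its proof is the maximal correlation bound for sums of independent variables [24].

**Lemma 3.** *Let $S$ be a random vector. Let $Z_1,\dots,Z_A,\tilde Z$ be standard Gaussian vectors of the same dimension, independent of each other and of $S$. Let $X_a=\varphi_a(S+Z_a)$ be square integrable for $a=1,\dots,A$, and put $\tilde Y=S+\tilde Z/\sqrt A$. Then some function $\psi$ satisfies*

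$$\mathbb E\Big(\sum_{a=1}^AX_a-\psi(\tilde Y)\Big)^2\le2\sum_{a=1}^A\mathbb EX_a^2 .$$

*Proof:* Put $\psi_a(y)=\mathbb E\,\varphi_a(y+\sqrt{1-1/A}\,Z_a)$ and $\psi=\sum_a\psi_a$. Condition on $S$ throughout.

Represent $Z_a$ as a sum of $A$ independent vectors $\eta_i\sim N(0,I/A)$. Then $\mathbb E[X_a\mid\eta_i]=\psi_a(S+\eta_i)$, which has the same law as $\psi_a(\tilde Y)$. After centering, these $A$ conditional expectations are projections of $X_a-\mathbb EX_a$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\operatorname{Var}\psi_a(\tilde Y)\le\operatorname{Var}(X_a)/A .$$

The variables $\sum_aX_a$ and $\psi(\tilde Y)$ are independent and have the same mean. Their mean square difference is therefore

$$\sum_a\operatorname{Var}X_a+\operatorname{Var}\psi(\tilde Y)\le\sum_a\operatorname{Var}X_a+A\sum_a\operatorname{Var}\psi_a(\tilde Y)\le2\sum_a\operatorname{Var}X_a .$$

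Averaging over $S$ finishes the proof. ∎

*Step 1: the network.* For large $n$, put

$$L=\lfloor\tfrac12\log n\rfloor,\qquad A=\lceil2\log L\rceil\le L,\qquad g^2=\frac{L}{4(A+1)} .$$

There are transmitters $w_1,\dots,w_{2^L}$. For a dyadic interval $J\subseteq\{1,\dots,2^L\}$, write $\bar X_J=|J|^{-1}\sum_{i\in J}X_{w_i}$.

Each dyadic interval $J$ with $|J|\ge2$ has a left half $J^-$, a right half $J^+$ and a *gate*. The gate consists of collectors $c_0,\dots,c_L$ and of $L$ groups, each containing $A$ listeners. Its links are as follows.

- Collector $c_0$ and every listener hear each $w_i$, $i\in J^-$, with gain $g/|J^-|$. They thus observe $S=g\bar X_{J^-}$ in independent noises.
- For $1\le k\le L$, collector $c_k$ hears each listener of group $k$ with gain $1/\sqrt{AL}$.
- *Chain links* of gain $g$ form the path $c_0\to c_1\to\dots\to c_L\to w_{\min J^+}$.

One more chain link joins $r$ to $w_1$. Every $i>1$ equals $\min J^+$ for exactly one $J$, so each transmitter has exactly one incoming link.

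There are at most $2^L(LA+L+2)\le4^L\le n$ nodes. To reach $n$, add leaves joined to $r$ by chain links. Listing $J^-$, the gate of $J$ and $J^+$ recursively shows that the graph is acyclic.

*Step 2: the capacity is below two.* Take a code of length $T$ from a sequence of rate-$\lambda$ codes with vanishing error probability. Define

$$\Delta_J=\frac1T\sum_t\mathbb E\big(\bar X_{J^-}(t)-\bar X_{J^+}(t)\big)^2 .$$

The identity $\frac14(\bar X_{J^-}-\bar X_{J^+})^2=\frac12(\bar X_{J^-}^2+\bar X_{J^+}^2)-\bar X_J^2$ telescopes over the dyadic intervals. Together with the power constraint, it gives

$$\sum_{|J|\ge2}\frac{|J|}{2^L}\cdot\frac{\Delta_J}{4}\le1 .$$

The weights $|J|/2^L$ sum to $L$. We may therefore fix an interval $J$ with $\Delta_J\le4/L$, and we work with its gate.

Introduce a fictitious observation $\tilde Y(t)=S(t)+\tilde Z(t)/\sqrt A$, where the $\tilde Z(t)$ are new independent standard Gaussian variables. For $1\le k\le L$, put

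$$Y'_k(t)=Y_{c_k}(t)-gX_{c_{k-1}}(t)=\frac1{\sqrt{AL}}\sum_{z\in\text{group }k}X_z(t)+Z_{c_k}(t).$$

Let $O(t)=(\tilde Y,Y_{c_0},Y'_1,\dots,Y'_L)(t)$.

Let $\mathcal R$ consist of the transmitters of $J^+$ and the gates of all dyadic intervals contained in $J^+$. Let $\Xi$ be the collection of all noise variables at the nodes of $\mathcal R$, and put $\mathcal F_t=(O^{t-1},\Xi)$.

The only link entering $\mathcal R$ comes from $c_L$. By induction on time, $\mathcal F_t$ determines the symbols sent up to slot $t$ by the collectors of the gate and by all nodes of $\mathcal R$. In particular, it determines $\bar X_{J^+}(t)$.

Node $c_0$ decodes the message, and $\Xi$ is independent of the message. Fano's inequality gives

$$T\lambda-o(T)\le I(W;O^T\mid\Xi)=\sum_tI(W;O(t)\mid\mathcal F_t).\tag{10}$$

The vector $O(t)$ is a signal plus Gaussian noise. That noise is independent of $W$, $\mathcal F_t$ and the signal, taken jointly. So each term of (10) is at most the differential entropy of $O(t)$ given $\mathcal F_t$, minus the entropy of the noise. We bound this difference by splitting $O(t)$ into the pair $(\tilde Y,Y_{c_0})$ and the single coordinates $Y'_k$, and subtracting a prediction from each.

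For the pair, predict $S(t)$ by $g\bar X_{J^+}(t)$. The two coordinates observe the same prediction error, with noise variances $1/A$ and $1$. By the Gaussian entropy bound, their contribution is at most

$$C\Big((A+1)g^2\,\mathbb E\big(\bar X_{J^-}(t)-\bar X_{J^+}(t)\big)^2\Big).$$

For $Y'_k$, note that each listener $z$ sends in slot $t$ a function of $S^{t-1}+Z_z^{t-1}$. By acyclicity, the listeners' noises are independent of the whole sequence $S$. Lemma 3 therefore gives a prediction from $\tilde Y^{t-1}$, and the contribution of $Y_k'$ is at most

$$C\Big(\frac2{AL}\sum_{z\in\text{group }k}\mathbb EX_z(t)^2\Big).$$

Average over $t$, using the concavity of $C$ and the power constraint. We obtain

$$\lambda-o(1)\le C\big((A+1)g^2\Delta_J\big)+L\,C(2/L)\le\tfrac12+\log e .$$

Hence $\lambda^*\le\frac12+\log e<2$.

*Step 3: the cut-set bound is large.* Let $\xi$ and the $\xi_J$ be independent standard Gaussian variables, where $J$ ranges over the dyadic intervals with $1\le|J|<2^L$. Put

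$$X_{w_i}=\frac{\xi}{\sqrt2}+\frac1{\sqrt{2L}}\sum_{J\ni i}\xi_J .$$

The listeners of each group send one common standard Gaussian variable. Every other node sends its own standard Gaussian variable. These variables are independent of each other and of $\xi$ and the $\xi_J$. All powers equal one.

We show that every nonempty $\Omega\subseteq V\setminus\{r\}$ has cut value at least $C(g^2/4)$.

*Case 1: a chain link enters $\Omega$ from outside.* The input at its tail is independent of all other inputs. The output at its head alone gives a cut value of at least $C(g^2)$.

In the remaining cases, $\Omega$ contains the tail of every chain link whose head it contains.

*Case 2: $\Omega$ contains no transmitter.* Then it contains a listener or the collector $c_0$ of some gate. The signal at that node includes $g\xi/\sqrt2$, and $X_\Omega$ does not involve $\xi$. The cut value is at least $C(g^2/2)$.

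*Case 3: $\Omega$ contains a transmitter.* Let $w_i$ be the one of least index. Since $r\notin\Omega$, we have $i>1$, so $i=\min J^+$ for some $J$. All collectors of the gate of $J$ lie in $\Omega$, and no transmitter of $J^-$ does. Thus $X_\Omega$ does not involve $\xi_{J^-}$, and

$$\operatorname{Var}(g\bar X_{J^-}\mid X_\Omega)\ge\frac{g^2}{2L}.$$

Suppose that at least $L/2$ groups of this gate meet $\Omega$. Then $\Omega$ contains at least $L/2$ observations of $g\bar X_{J^-}$ in independent noises. The cut value is at least $C(g^2/4)$.

Otherwise, more than $L/2$ groups are disjoint from $\Omega$. Their variables are independent of each other and of $X_\Omega$. After the known chain input is removed, the collector of each such group observes that group's variable with SNR $A/L\le1$. Since $\log(1+x)\ge x$ on $[0,1]$, the cut value is at least

$$\frac L2\,C(A/L)\ge\frac A4\ge\frac12\log L\ge C(g^2/4).$$

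These cases cover every cut. Hence

$$\lambda_{\rm cut}\ge C\Big(\frac{L}{16(A+1)}\Big)\ge\tfrac12\log\log n-\tfrac12\log\log\log n-O(1).\qquad∎$$

### E. Proof of Lemma 2

Take nodes $r,a_1,\dots,a_k,b_1,\dots,b_k$, and put $G=2^{(k+1)/2}$. The links $r\to a_i$ and $b_i\to b_{i+1}$, with indices modulo $k$, have gain $G$. The links $a_i\to b_i$ have gain $1$.

In any ordering, the earliest $b_i$ precedes $b_{i-1}$. Applying (3) at $b_i$ with $\psi=GX_{b_{i-1}}$ gives $\lambda_{\rm in}\le C(1)=\frac12$.

For the capacity, split each packet into $k$ parts, each of rate just below $\frac12$. Every $a_i$ decodes the whole packet and sends part $i$ to $b_i$. That part then travels once around the ring, one hop per frame. A ring link thus carries at most $k-1$ parts per frame, encoded in one Gaussian codeword.

Node $b_i$ first decodes the ring codeword, treating $a_i$ as noise. This succeeds by (7), since $C(G^2/2)>k/2$. It then subtracts that codeword and decodes $a_i$ at SNR $1$. Hence $\lambda^*\ge k/2$. ∎
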